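# Spectrum assignment and lower bounds for preconditioned iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the SOR and AOR methods for $Ax=b$ with the preconditioner $I+R+S$, whose first column and superdiagonal carry arbitrary real weights. For every real $H$-matrix and $0\le r\le\omega\le1$, $\omega\neq0$, the weights can produce every spectrum that a dense real preconditioner can produce. In particular, the least spectral radius is exactly $1-\omega$. No pattern with fewer off-diagonal positions produces all these spectra for all $M$-matrices. For the Gauss–Seidel method, the result extends to symmetric positive definite matrices and to nonsingular $L$-matrices with unit diagonal and $0<a_{1i}a_{i1}<1$ for $i\ge2$, including those for which the original method diverges.

**Keywords:** SOR method, AOR method, Preconditioned matrices, Spectrum assignment, Lower bounds.

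## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A$ is a real nonsingular matrix of order $n\ge2$ with unit diagonal. Relaxation methods for (1.1) can be accelerated by applying them to $PAx=Pb$ with a sparse matrix $P$.

Milaszewicz [9] built $P$ from the first column of $A$, and Gunawardena et al. [5] built it from the superdiagonal. Hadjidimos et al. [6] studied both choices with parameters. Iqbal, Arif and Ayaz [7] used the two together, for $L$-matrices satisfying

$$0<a_{1i}a_{i1}<1,\qquad i=2,\dots,n. \tag{1.2}$$

Their theorems state that a convergent SOR or AOR method becomes faster, while a divergent one remains divergent. Song [11] gives comparison theorems of this kind for general nonnegative preconditioners. Such theorems do not say how small the spectral radius can be made with a given pattern.

Spectral radius zero has been reached by other means. Ishiwata and Muroya [8] use one relaxation parameter per row, for tridiagonal and Hessenberg matrices. Arenas et al. [1] precondition diagonally dominant $Z$-matrices repeatedly, which enlarges the pattern.

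In this paper, we keep the pattern of [7] and find the best that its weights can do. For $H$-matrices, the only restriction on the spectrum is one identity that holds for all preconditioners. For the Gauss–Seidel method, the same is true of positive definite matrices and of nonsingular $L$-matrices satisfying (1.2). We also show that the number of positions is minimal for assigning the spectrum on all $M$-matrices, and that neither the column nor the superdiagonal suffices alone.

The preconditioner is $P=I+R+S$, that is,

$$P=\begin{bmatrix}1&s_1&&&\\ u_2&1&s_2&&\\ u_3&&1&\ddots&\\ \vdots&&&\ddots&s_{n-1}\\ u_n&&&&1\end{bmatrix}, \tag{1.3}$$

with $u_i$ in $R$ and $s_i$ in $S$. The choice in [7] is $u_i=-a_{i1}$ and $s_i=-a_{i,i+1}$. We allow any real values, also where $A$ has a zero entry.

Write $W=PA=\tilde D-\tilde L-\tilde U$, with $\tilde D$ diagonal, $\tilde L$ strictly lower triangular and $\tilde U$ strictly upper triangular. When $\tilde D$ is nonsingular, the AOR iteration matrix is

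$$\tilde T_{r,\omega}=I-\omega(\tilde D-r\tilde L)^{-1}W,\qquad \omega\ne0.$$

The SOR matrix is $\tilde T_\omega=\tilde T_{\omega,\omega}$, and the Gauss–Seidel matrix is $\tilde T_1$. Scaling the rows of $P$ does not change these matrices.

An $L$-matrix has positive diagonal entries and nonpositive off-diagonal entries. We call $A$ an $H$-matrix if $\sum_{j\ne i}|a_{ij}|d_j<|a_{ii}|d_i$ for all $i$ and some positive numbers $d_j$. Every $H$-matrix is nonsingular, and every nonsingular $M$-matrix is an $H$-matrix.

Two ideas are borrowed from control theory. Linearizing at a point where the characteristic determinant vanishes identically is X. Wang's device for real pole placement; see [10]. Lemma 2.2 is in the spirit of the generic decentralized feedback of Corfmat and Morse [3]. Wang's theorem itself concerns generic systems with unrestricted gains. Our main task is to find a suitable point within the pattern (1.3) for every matrix in the stated classes.

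The proofs use the following classical results.

**Theorem 1.1** (Kronecker form [4, Ch. XII]). Let $G(z)$ be a real $n\times(n-1)$ pencil of rank $n-1$ at every $z\in\mathbb C$. There are constant nonsingular matrices $X,Y$ such that $XG(z)Y=\operatorname{diag}(K_d,\,I-zN)$. Here $N$ is nilpotent, and $K_d$ is the $(d+1)\times d$ bidiagonal matrix with $z$ on the diagonal and $1$ below it.

**Theorem 1.2** [12]. The Gauss–Seidel matrix of a symmetric positive definite matrix has spectral radius less than 1.

## 2. Preconditioned SOR Method

We keep $r$ as a separate parameter, so that the lemmas also serve in Section 3. Put

$$F(z)=W-z(\tilde D-r\tilde L),\qquad \alpha=1-rz,\qquad \beta=1-z.$$

Thus $F$ is obtained from $W$ by multiplying the entries below the diagonal by $\alpha$ and the diagonal entries by $\beta$. The eigenvalues of $\tilde T_{r,\omega}$ are $1-\omega z_j$, where the $z_j$ are the roots of $\det F$.

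Let $\Pi_d$ be the space of real polynomials of degree at most $d$. Every nondiagonal term in the expansion of a determinant uses an entry above the diagonal and an entry below it. Hence, for every real $P$,

$$\det F\in w_{11}\cdots w_{nn}\,\beta^n+\alpha\Pi_{n-2}. \tag{2.1}$$

So $\det F$ lies in the $n$-dimensional space $V_r=\mathbb R\beta^n+\alpha\Pi_{n-2}$. We call the polynomials in $\beta^n+\alpha\Pi_{n-2}$ *admissible*. Evaluating at $z=1/r$, or comparing the coefficients of $z^{n-1}$ if $r=0$, shows that a real polynomial $\prod_{j=1}^n(z_j-z)$ is admissible exactly when

$$\prod_j(1-rz_j)=(1-r)^n\quad(r\ne0),\qquad \sum_jz_j=n\quad(r=0). \tag{2.2}$$

For $r=\omega$, this is Kahan's identity $\det\tilde T_\omega=(1-\omega)^n$; see [12].

Let $e_i$ be the unit vectors. For $i\ge2$, put

$$g_i=e_i-a_{i1}e_1,\qquad C_i=g_i^TA.$$

The row $C_i$ has entries $c_{ij}=a_{ij}-a_{i1}a_{1j}$. Thus $c_{i1}=0$, and $C=(c_{ij})_{i,j\ge2}$ is the Schur complement of $a_{11}$.

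Let $\mathcal P$ be the linear space of matrices with the pattern (1.3) and arbitrary diagonal. Denote the rows of $P\in\mathcal P$ by $p_i^T$. Then $p_i$ ranges over the span of $e_1,g_i,g_{i+1}$, where $g_1$ and $g_{n+1}$ are omitted. Define the polynomial map

$$\Phi:\mathcal P\to V_r,\qquad \Phi(P)=\det F.$$

We call $P_0\in\mathcal P$ a *regular zero* if $p_1=g_2$, $p_{ii}\neq0$ for $i\ge2$, $\Phi(P_0)=0$, and the derivative of $\Phi$ at $P_0$ maps onto $V_r$.

**Lemma 2.1.** Suppose a regular zero exists. For every admissible $q$, there is a matrix (1.3) such that $\tilde D$ is nonsingular and $\det F$ is a nonzero multiple of $q$.

**Proof.** By the implicit function theorem, for small $\varepsilon\ne0$ there is a $P$ near $P_0$ with $\Phi(P)=\varepsilon q$. Since $\deg q=n$, (2.1) shows that all $w_{ii}$ are nonzero. By continuity, $p_{ii}\ne0$ for $i\geq2$, and also $p_{11}\neq0$ if $a_{21}\neq0$. If $a_{21}=0$, then $p_{11}=w_{11}\ne0$. Now divide each row of $P$ by its diagonal entry. ∎

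**Lemma 2.2.** Let $G(z,t)$ be a real $n\times(n-1)$ pencil in $z$, depending polynomially on parameters $t_i$, $i\in J$, where $t_i$ occurs only in row $i$. Let $\Delta_i$ be the minor obtained by deleting row $i$. Suppose that

(i) $\Delta_i\not\equiv0$ for $i\in J$;

(ii) for each $z\in\mathbb C$, some $t$ gives $\operatorname{rank}G(z,t)=n-1$.

Then, for all real $t$ outside a proper algebraic set, $\Delta_1,\dots,\Delta_n$ span $\Pi_d$, where $d$ is their largest degree in $z$.

**Proof.** The minor $\Delta_i$ does not involve $t_i$. By (i), a common divisor of all the minors is therefore a polynomial in $z$ alone. By (ii), it is constant.

By Gauss's lemma, the minors are coprime in $\mathbb R(t)[z]$. Some combination of them with polynomial coefficients is thus a nonzero polynomial $f(t)$. Whenever $f(t)\neq0$, Theorem 1.1 applies. The nonzero maximal minors of the Kronecker form are $1,z,\dots,z^d$ up to sign. By the Cauchy–Binet formula, multiplication by $X$ and $Y$ preserves the span of the maximal minors. ∎

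**Lemma 2.3.** A regular zero exists if $A$ is an $H$-matrix and $0\le r\le1$, or if $A$ is symmetric positive definite and $r=1$.

**Proof.** Define $P_0$ by

$$p_1=g_2,\qquad p_i=g_i+t_ig_{i+1}\quad(2\le i<n),\qquad p_n=g_n.$$

The first column of $F$ vanishes, so $\Phi(P_0)=0$. Let $G$ consist of the other columns. We check the hypotheses of Lemma 2.2.

At $z=0$, the matrix $G$ is a bidiagonal matrix times $C$, and $\Delta_i(0,t)=t_2\cdots t_{i-1}\det C$. Since $\det C=\det A\neq0$, condition (i) holds.

Write $C=D_C-L_C-U_C$ as usual, and let $L_C=L'+L''$, where $L'$ is the first subdiagonal. The value of $\Delta_1$ at $t=0$ and the coefficient of $t_2\cdots t_{n-1}$ in $\Delta_n$ are, respectively,

$$f_1=\det(\beta D_C-\alpha L_C-U_C),\qquad f_2=\det(D_C-\beta L'-\alpha L''-U_C).$$

For (ii), it suffices to show that $f_1\ne0$ when $|\beta|\ge1$, and $f_2\neq0$ when $|\beta|\le1$.

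Suppose $A$ is an $H$-matrix. Then so is $C$, because for $i\ge2$,

$$\sum_{j\ne1,i}|c_{ij}|d_j<d_i-|a_{i1}|d_1+|a_{i1}|\,(d_1-|a_{1i}|d_i)\le|c_{ii}|d_i.$$

Also $\alpha=1-r+r\beta$, so $|\alpha|\le\max(1,|\beta|)$. The same strict dominance therefore holds for the matrix defining $f_1$ when $|\beta|\ge1$, and for the matrix defining $f_2$ when $|\beta|\le1$.

Suppose instead that $A$ is positive definite and $r=1$. Then $C$ is positive definite and $\alpha=\beta$. Regard $f_1$ and $f_2$ as polynomials in $\beta$. By Theorem 1.2, the roots of $f_1$ satisfy $|\beta|<1$. Transposition gives $f_2(\beta)=\beta^{n-1}f_1(1/\beta)$, and $f_2(0)\neq0$. So the roots of $f_2$ satisfy $|\beta|>1$.

In either case, choose $t$ as in Lemma 2.2, with $c_{ii}+t_ic_{i+1,i}\ne0$ for $2\le i<n$. Then $\deg\Delta_1=n-1$, so the $n$ minors form a basis of $\Pi_{n-1}$. The first row of $G$ is constant. Hence $\Delta_2,\dots,\Delta_n$ have degree at most $n-2$ and form a basis of $\Pi_{n-2}$.

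Vary $p_i$ in the direction $e_1$. Since the first column of $F$ vanishes, the derivative of $\Phi$ is $\beta\Delta_1$ for $i=1$ and $\pm\alpha\Delta_i$ for $i\geq2$. These $n$ polynomials are independent, so they span $V_r$. ∎

For general $L$-matrices no dominance is available. We use a different zero of $\Phi$, whose construction depends on (1.2).

**Lemma 2.4.** A regular zero exists if $A$ is a nonsingular $L$-matrix satisfying (1.2) and $r=1$.

**Proof.** For $n=2$, $A$ is an $H$-matrix, so let $n\ge3$. Use the variable $\lambda=\alpha=\beta$, so that $V_1=\lambda\Pi_{n-1}$. By (1.2),

$$a_{1j}<0,\qquad c_{jj}>0,\qquad c_{ij}<0\qquad(i,j\ge2,\ i\ne j).$$

*Step 1. Choice of a kernel vector.* There is a $k\in\{3,4\}$ for which $(c_{ij})_{2\le i,j\le k}$ is nonsingular. Indeed, if $k=3$ fails, then $n\ge4$, and a positive combination of $C_2$ and $C_3$ vanishes in columns 2 and 3. This combination is negative in column 4, and $c_{22}c_{43}-c_{23}c_{42}<0$, so $k=4$ works. The leading $k\times k$ block of $A$ has the same nonzero determinant.

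Choose $y\in\mathbb R^n$ with $y_2,\dots,y_k>0$, all other entries zero, and $C_2y=0$. Put $\zeta_i=C_iy$. Then $\zeta_2=0$, and $\zeta_i<0$ for $i>k$. The rows $C_2,\dots,C_k$ are independent on columns $2,\dots,k$, so we may also require

$$\zeta_i\ne0\quad(i\ge3),\qquad\text{and}\qquad c_{44}\zeta_3\ne c_{34}\zeta_4\quad\text{if }k=4. \tag{2.3}$$

For a scalar $\tau$, let $v=y+(\tau-e_1^TAy)e_1$. Then $e_1^TAv=\tau$ and $g_i^TAv=\zeta_i$. Let $y^{(i)}$ be $y$ with its first $i$ entries replaced by zero. For every $P$,

$$(Fv)_i=\lambda\,p_i^TAv+(1-\lambda)\,p_i^TAy^{(i)}. \tag{2.4}$$

*Step 2. A family of zeros.* For $2\le i<k$, put

$$(\xi_i,\eta_i,\theta_i)=(e_1^TAy^{(i)},\ C_iy^{(i)},\ C_{i+1}y^{(i)}).$$

Both $\xi_i$ and $\eta_i$ are negative. With $h_i=\zeta_{i+1}g_i-\zeta_ig_{i+1}$, define $P_0$ by

$$\begin{aligned}
p_1&=g_2,\\
p_i&=(\zeta_i\theta_i-\zeta_{i+1}\eta_i)e_1+(\zeta_{i+1}\xi_i-\tau\theta_i)g_i+(\tau\eta_i-\zeta_i\xi_i)g_{i+1}&&(2\le i<k),\\
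p_i&=\tau g_i-\zeta_ie_1+t_ih_i&&(k\le i<n),\\
p_n&=\tau g_n-\zeta_ne_1.
\end{aligned}$$

The coefficients in the second line form the cross product of $(\tau,\zeta_i,\zeta_{i+1})$ and $(\xi_i,\eta_i,\theta_i)$. By (2.4), $Fv=0$ identically, so $\Phi(P_0)=0$. We also have $w_{11}=w_{k-1,k}=0$.

We claim that none of the following polynomials in $(\tau,t)$ vanishes identically:

$$v_1,\qquad p_{ii},\ w_{ii}\ \ (i\ge2),\qquad p_{i,i+1},\qquad w_{i,i+1}\ \ (i\ne k-1),\qquad w_{n1}. \tag{2.5}$$

For $v_1$ and the entries of $P_0$, this is clear from the formulas. At $\tau=0$, $t=0$, each row $i\geq k$ of $W$ equals $-\zeta_ie_1^TA$, which has no zero entry. Next, $w_{12}=c_{22}>0$. Since $w_{21}=-\zeta_3\eta_2\neq0$ and $w_{21}v_1+w_{22}y_2=0$, we have $w_{22}\not\equiv0$. This proves the claim for $k=3$. For $k=4$, two entries remain.

Suppose $w_{23}\equiv0$. Then $w_{24}\equiv0$, because $w_{23}y_3+w_{24}y_4=0$. Taking coefficients of $\tau$, we find that $\eta_2C_3-\theta_2C_2$ vanishes in columns 3 and 4. This contradicts $c_{23}c_{34}-c_{24}c_{33}>0$.

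Suppose $w_{33}\equiv0$. Express the constant term and the $\tau$-coefficient of $p_3$ in the basis $e_1,g_3,g_4$. Both are orthogonal to $(a_{13},c_{33},c_{43})$ and $(a_{14},c_{34},c_{44})$. These two vectors are independent because of their signs, so the constant term and the $\tau$-coefficient are proportional. But the former has nonzero first coordinate by (2.3), while the latter is the nonzero vector $(0,-\theta_3,\eta_3)$. This proves the claim.

*Step 3. Choice of $\tau$.* Let $\tau$ range over the complex projective line $\mathbb P^1$, by homogenizing the part of each $p_i$, $i\ge2$, that does not involve $t_i$. At $\tau=\infty$, this part is replaced by its $\tau$-coefficient. Let

$$Z=\{(\lambda,\tau)\in\mathbb C\times\mathbb P^1:\ \operatorname{rank}F<n-1\text{ for all }t\}.$$

The set $Z$ is algebraic. It is defined by the coefficients of the monomials in $t$ in the minors of order $n-1$, and each such coefficient is homogeneous in the coordinates of $\tau$.

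First, $(1,\tau)\notin Z$ for every $\tau$. The vectors $g_2,h_k,\dots,h_{n-1},p_n$ are always independent. If $k=3$, there are $n-1$ of them. If $k=4$, none involves $g_3$, and we obtain $n-1$ independent vectors by adjoining $p_2$ when $\tau\ne0$, or $p_3$ when $\tau=0$. Since $F=P_0A$ at $\lambda=1$, the coefficient of $t_k\cdots t_{n-1}$ in some minor of order $n-1$ is nonzero.

Second, $(\lambda,0)\notin Z$ for $\lambda\ne0,1$. Take $t=0$ and suppose $Fx=0$. Rows $k,\dots,n$ give

$$\lambda\sum_{j\le i}a_{1j}x_j+\sum_{j>i}a_{1j}x_j=0,\qquad i=k,\dots,n.$$

Subtracting consecutive equations gives $x_j=0$ for $j>k$, and then $e_1^TAx=0$. Row 1 gives $g_2^TAx=0$. If $k=4$, row 3 gives $p_3^TAx=0$, since $w_{34}=0$. These $k-1$ conditions on $x_1,\dots,x_k$ are independent, because the leading block of $A$ is nonsingular. So $\ker F$ has dimension at most one.

Since $\mathbb P^1$ is complete, the projection of $Z$ to the $\lambda$-line is algebraic. It omits 1, so it is finite. The fibre over each $\lambda\ne0$ omits $\tau=0$, so it is finite too. Fix a real $\tau\neq0$ outside these fibres, such that no polynomial in (2.5) vanishes identically in $t$.

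*Step 4. The derivative.* Obtain $G$ from $F$ by deleting column $k$ and dividing column 1 by $\lambda$. We apply Lemma 2.2.

For $\lambda\ne0$, the matrices $G$ and $F$ have the same rank, since $Fv=0$ and $v_k\neq0$. By Step 3, this rank is $n-1$ for some $t$. At $\lambda=0$,

$$\Delta_{k-1}(0,t)=\pm\,w_{n1}\prod_{i\ne k-1}w_{i,i+1}\not\equiv0. \tag{2.6}$$

Thus (ii) holds. For (i), delete row $i$ of $P_0$. The last $n-1$ columns of the remaining rows have determinant $p_{12}\cdots p_{i-1,i}\,p_{i+1,i+1}\cdots p_{nn}\not\equiv0$. The corresponding rows of $W$ are therefore independent for generic $t$. They annihilate $v$, so they remain independent when column $k$ is deleted. Hence $\Delta_i\not\equiv0$ at $\lambda=1$.

Choose $t$ as in Lemma 2.2, with all the quantities (2.5) nonzero. Replacing column $k$ of $F$ by $Fv$ multiplies the determinant by $v_k$. So the derivative at $P_0$ satisfies

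$$v_k\,\delta\Phi=\lambda\sum_{i=1}^n(-1)^{i+k}\Delta_i\,(\delta F\,v)_i.$$

Write its image as $\lambda E$, with $E\subseteq\Pi_{n-1}$. Varying one row at a time in (2.4) gives the following elements of $E$.

- For $i\ge k$, the direction $e_1$ gives $\lambda\Delta_i$, since $\tau\ne0$.
- For $2\le i<k$, we get both $\Delta_i$ and $\lambda\Delta_i$. The two functionals of $p_i$ in (2.4) are independent, because their cross product is nonzero.
- For $i=1$, the direction $e_1$ gives $(\lambda v_1+e_1^TAy)\Delta_1$.

The signed maximal minors of $G$ annihilate its second column, which is $(c_{22},\lambda w_{22},\dots,\lambda w_{n2})^T$. So $\Delta_1$ is a combination of $\lambda\Delta_2,\dots,\lambda\Delta_n$ and lies in $E$. Since $v_1\ne0$, also $\lambda\Delta_1\in E$.

The first column of $G$ is constant, so every $\Delta_i$ has degree at most $n-2$. When $p_1$ varies in the direction $e_1$, the coefficient of $\lambda^n$ in $\Phi$ has derivative $w_{22}\cdots w_{nn}\neq0$. Hence $\deg\Delta_1=n-2$, and Lemma 2.2 gives $\lambda\Pi_{n-2}\subseteq E$. Finally, $\Delta_{k-1}\in E$ has nonzero constant term by (2.6). Therefore $E=\Pi_{n-1}$. ∎

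We can now describe all the spectra of the preconditioned SOR method.

**Theorem 2.1.** Let $A$ be real with unit diagonal, and suppose that one of the following holds:

(i) $A$ is an $H$-matrix and $0<\omega\le1$;

(ii) $A$ is symmetric positive definite and $\omega=1$;

(iii) $A$ is a nonsingular $L$-matrix satisfying (1.2) and $\omega=1$.

Then a list $\lambda_1,\dots,\lambda_n$ is the spectrum of $\tilde T_\omega$ for some real nonsingular $P$ of the form (1.3) if and only if it is closed under conjugation, does not contain 1, and has product $(1-\omega)^n$. The minimum of $\rho(\tilde T_\omega)$ over these $P$ is $1-\omega$. For $\omega=1$, a minimizing $P$ gives $\tilde T_1^{\,n}=0$.

**Proof.** Since $A$ is nonsingular, $P$ is nonsingular exactly when 1 is not an eigenvalue of $\tilde T_\omega$. Necessity now follows from (2.1) and (2.2).

Conversely, put $r=\omega$ and $z_j=(1-\lambda_j)/\omega$. Then $\prod_j(z_j-z)$ is admissible. Lemma 2.3 or Lemma 2.4 supplies a regular zero, and Lemma 2.1 supplies $P$.

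The product condition forces $\rho(\tilde T_\omega)\ge1-\omega$. Equality holds for $\lambda_1=\dots=\lambda_n=1-\omega$. ∎

## 3. Preconditioned AOR Method

The next result gives the exact limit of improvement for $H$-matrices, over the whole parameter range of [7].

**Theorem 3.1.** Let $A$ be a real $H$-matrix with unit diagonal, and let $0\le r\le\omega\le1$, $\omega\neq0$. Then

(i) every spectrum of $\tilde T_{r,\omega}$ obtained with a real nonsingular $P$ of any pattern is also obtained with one of the form (1.3);

(ii) $\rho(\tilde T_{r,\omega})\ge1-\omega$ for every real $P$ for which the method is defined;

(iii) equality holds in (ii) for some real nonsingular $P$ of the form (1.3).

**Proof.** By (2.1), every such $P$ gives a nonzero multiple of an admissible polynomial. By Lemmas 2.1 and 2.3, the pattern (1.3) gives all admissible polynomials. This proves (i).

If $r=0$, then $\operatorname{tr}\tilde T_{0,\omega}=n(1-\omega)$, which gives (ii). If $r>0$, then $\tilde T_r=(1-r/\omega)I+(r/\omega)\tilde T_{r,\omega}$. Kahan's identity yields

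$$1-r\le\rho(\tilde T_r)\le1-\frac r\omega+\frac r\omega\,\rho(\tilde T_{r,\omega}),$$

which again gives (ii). For (iii), take the admissible polynomial $\beta^n$. ∎

The pattern (1.3) has $2n-2$ off-diagonal positions. No smaller pattern satisfies Theorem 3.1(i) for all nonsingular $M$-matrices, as we now show. The proof adapts the spanning tree argument used for spectrally arbitrary patterns in [2].

**Theorem 3.2.** Fix $r$ and a set of fewer than $2n-2$ off-diagonal positions. Let $A=I$, and let $P$ range over the real matrices with nonzero diagonal and all other nonzero entries in this set. Then the admissible polynomials obtained form a null set in the $(n-1)$-dimensional affine space $\beta^n+\alpha\Pi_{n-2}$.

**Proof.** We may scale $W=P$ to have unit diagonal. There are finitely many possible supports, so fix one and consider its undirected graph.

If the graph is disconnected, $\det F$ is a product of two admissible polynomials of orders $m$ and $n-m$. Such products depend on only $(m-1)+(n-m-1)=n-2$ parameters.

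If the graph is connected, a real diagonal similarity makes $n-1$ entries along a spanning tree equal to 1. It does not change $\det F$. At most $(2n-3)-(n-1)=n-2$ parameters remain.

In both cases, the polynomials lie in a polynomial image of $\mathbb R^{n-2}$, which is a null set. ∎

The following example shows that the combination of $R$ and $S$ is essential. It also shows that the bound of $n$ sweeps in Theorem 2.1 cannot be lowered by more than two.

**Theorem 3.3.** Let $n\ge4$, $0<\mu<1$, $0<\omega\le1$ and $r\in\mathbb R$. Consider the nonsingular $M$-matrix

$$A=I-\mu\,(e_{n-2}e_n^T+e_ne_{n-2}^T).$$

Let $P$ have the form (1.3), with $\tilde D$ nonsingular.

(i) If $R=0$, or if one of $s_1,\dots,s_{n-3}$ is zero, then $\rho(\tilde T_{r,\omega})\ge1-\omega(1-\mu^2)^{1/n}$. This bound tends to 1 as $\mu\to1$.

(ii) If $\tilde T_1$ is nilpotent, then $\tilde T_1^{\,n-3}\ne0$.

**Proof.** Take $j=0$ if $R=0$. Otherwise take $j\le n-3$ with $s_j=0$. Then $W$ is block lower triangular, with a trailing block on the indices $j+1,\dots,n$. This block is the product of the corresponding blocks of $I+S$ and $A$, so it has unit diagonal and determinant $1-\mu^2$.

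The $n-j$ roots of its pencil therefore have product $1-\mu^2$. One of them satisfies $|z|\le(1-\mu^2)^{1/n}$, and $1-\omega z$ is an eigenvalue of $\tilde T_{r,\omega}$. This proves (i).

If $\tilde T_1$ is nilpotent, then $s_1,\dots,s_{n-3}$ are nonzero by (i). Row $i$ of $\tilde T_1=(\tilde D-\tilde L)^{-1}\tilde U$ is a combination of the first $i$ rows of $\tilde U$. For $i\le n-4$, it vanishes beyond column $i+1$. For $i\le n-3$, its entry in column $i+1$ is $-s_i/w_{ii}\neq0$. The $(1,n-2)$ entry of $\tilde T_1^{\,n-3}$ is the product of these $n-3$ numbers, which proves (ii). ∎

## 4. Numerical results

The values taken from [7] are rounded. All other values below are exact.

**Example 4.1.** The $7\times7$ matrix in [7, Example 4.1] is strictly diagonally dominant, so Theorem 2.1 applies. Table 4.1 compares the spectral radii reported there with the minimum for the same pattern.

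**Table 4.1.**

| $\omega$ | SOR | Weights of [7] | Optimal weights |
|---|---|---|---|
| 1 | 0.5913 | 0.4521 | 0 |
| 0.8 | 0.7173 | 0.6332 | 0.2 |
| 0.4 | 0.8859 | 0.8559 | 0.6 |
| 0.1 | 0.9749 | 0.9669 | 0.9 |

**Example 4.2.** Let $A$ be the $4\times4$ matrix with unit diagonal and all other entries $-\tfrac12$. It is a nonsingular $L$-matrix satisfying (1.2). Both $A$ and its preconditioned form from [7] are $L$-matrices with negative row sums, so the Gauss–Seidel method diverges for both. Now take

$$P=\begin{bmatrix}1&-7&0&0\\-1&1&0&0\\-1&0&1&0\\0&0&0&1\end{bmatrix},\qquad PA=\frac12\begin{bmatrix}9&-15&6&6\\-3&3&0&0\\-3&0&3&0\\-1&-1&-1&2\end{bmatrix}.$$

After one sweep, the error is a multiple of $(2,2,2,3)^T$. The second sweep annihilates this vector, so $\tilde T_1^{\,2}=0$.

**Example 4.3.** Take the matrix of Theorem 3.3 with $n=4$. With $R$ alone or $S$ alone, every choice of weights gives $\rho(\tilde T_1)\ge1-(1-\mu^2)^{1/4}$. With both, the choice

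$$s_1=s_2=s_3=1,\qquad u_2=\frac{\mu}{1+\mu},\qquad u_3=\frac{\mu}{1-\mu^2},\qquad u_4=0$$

gives $\det F=\beta^4$ for $r=1$. Hence $\tilde T_1^{\,4}=0$ for every $\mu\in(0,1)$.

## 5. Conclusion

We have determined how far the preconditioner $I+R+S$ of [7] can be improved by changing its real weights. For $H$-matrices and $0\le r\le\omega\le1$, $\omega\neq0$, it can match the spectrum of any real preconditioner, and the least spectral radius is $1-\omega$. No sparser pattern matches all these spectra for all $M$-matrices. For the Gauss–Seidel method, spectral radius zero is also attained on positive definite matrices and on all nonsingular $L$-matrices satisfying (1.2).

These are existence results. The weights depend on $A$ and $r$, may be large or negative, and are not claimed to be cheap to compute or numerically stable. We have not determined whether Lemma 2.4 holds for all $0\le r<1$, or how few positions suffice if only the value $1-\omega$ is required.
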